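# A necessary and sufficient condition to estimate fixed effects at the parametric rate under Global-Local priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear mixed models with Global-Local (GL) priors have been proposed to estimate the completeness of death registration and other small area indicators. Predictions for new populations depend on the fixed effects, but the theory of GL priors has concentrated on the random effects. We consider $m$ countries observed for $n$ years, with country-level covariates and GL priors for both the random effects and the errors. The true random effects are normal, or a regular mixture of normals. As $m,n\to\infty$ we prove, with no restriction on the local prior, that the fixed effects are estimated at the rate $m^{-1/2}$ if and only if the marginal prior of a random effect has finite Fisher information. When the information is infinite, as it is for every prior with a pole at zero, the coverage of equal-tailed credible intervals tends to zero. For the Horseshoe prior we obtain exact rates and limit distributions. Once $n$ exceeds about $m^{2/3}$, the rate is $(m\log^2m)^{-1/3}$ and the limit is of Chernoff type.

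**Keywords:** Completeness of death registration, Linear mixed models, Global-Local priors, Horseshoe, Frequentist coverage, Cube root asymptotics.

## 1. Introduction

Mortality indicators computed from civil registration must be corrected for the deaths that go unregistered. The empirical method of Adair and Lopez (2018) predicts the registered fraction from demographic covariates, using a linear mixed model with one random effect per country. For a population outside the database, the prediction rests on the estimated regression coefficients.

Fúquene-Patiño and Adair (2023) gave a Bayesian version of this model, with GL priors on the scales of the random effects and of the errors. One of their aims was better estimation of the model parameters, and they report credible intervals for the coefficients under Horseshoe, Laplace and Student-t local priors. Their theorem on shrinkage factors is conditional on the coefficients. It therefore leaves open whether these estimates and intervals are reliable.

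The same question arises in small area estimation, where GL random effects were introduced by Tang et al. (2018) and the Horseshoe has been recommended as a default (Bhadra and Polson, 2026). The frequentist support for these priors concerns the recovery of sparse vectors (Carvalho et al., 2010; van der Pas et al., 2014, 2017). Fixed effects are usually thought to be insensitive to the assumed distribution of the random effects (Verbeke and Lesaffre, 1997; McCulloch and Neuhaus, 2011), and the simulations of de la Cruz and Humeniy (2026) with heavy-tailed random effects agree with this view. In smooth models, misspecification changes the asymptotic variance but preserves the parametric rate (Kleijn and van der Vaart, 2012).

We show that this view fails for the priors that shrink most strongly, and we determine exactly for which priors it fails. The deciding quantity is the Fisher information of the marginal prior of a random effect. If it is finite, the parametric rate holds. If it is infinite, the posterior mean has asymptotic efficiency zero relative to least squares, and credible intervals miss the truth with probability tending to one. This happens even when the data come from the ordinary normal mixed model.

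The closest earlier work known to us concerns singular likelihoods. Correctly specified densities with poles and cusps are treated by Ibragimov and Has'minskii (1981), and cube root limits for M-estimators go back to Chernoff (1964) and Kim and Pollard (1990). Chernoyarov, Kutoyants and Trifonov (2018) and Chernoyarov, Dachian and Kutoyants (2018) found slow rates when a signal with a jump or a cusp is fitted to a smooth signal in white noise. These results assume a singularity of a given form. Our dichotomy needs no such assumption, and its proof identifies no limit process. It uses the unboundedness of a linear functional on the tangent space, an idea related to the theory of differentiable functionals (van der Vaart, 1991).

Section 2 presents the model and the main theorem. Section 3 applies it to specific priors and gives the limit distributions under the Horseshoe. Section 4 contains concluding remarks. The proofs are in Section 5, after the references.

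## 2. Methodology

### 2.1. Linear mixed models with Global-Local priors

Consider the model of Fúquene-Patiño and Adair (2023) with country-level covariates $x_i\in\mathbb R^p$,

$$
y_{ij}=x_i^{\mathsf T}\beta+u_i+\epsilon_{ij},\qquad u_i\sim N\Big(0,\frac1{\omega_i\phi}\Big),\qquad \epsilon_{ij}\sim N\Big(0,\frac1{\lambda_i\tau}\Big),\tag{2.1}
$$

for $i=1,\dots,m$ and $j=1,\dots,n$. The priors are independent:

- $\beta$ has a flat prior.
- The global precisions $\phi$ and $\tau$ have proper, continuous, positive densities, for example Gamma densities.
- Each $\lambda_i$ has the density $(1+\lambda)^{-2}$, called Half-Cauchy in that paper.
- Each $\omega_i$ has an **arbitrary** probability distribution $\pi_\omega$ on $(0,\infty)$.

Let $\Pi$ be the posterior and $\hat\beta$ the posterior mean. Write $N_V$ for the centred normal density with variance $V$, and put

$$
h(z)=\int N_{1/\omega}(z)\,\pi_\omega(d\omega),\qquad h_\phi(z)=\sqrt\phi\,h(\sqrt\phi z),\qquad \psi_\phi=-\frac{h_\phi'}{h_\phi}.
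$$

The Fisher information of the prior is $I(h)=\int_{z\ne0} h'^2/h$. By the Cauchy–Schwarz inequality, the region $|z|>1$ contributes at most 3. Also, $\int_0^1\psi_1^2<\infty$ forces $h$ to be bounded. Hence

$$
I(h)=\infty\quad\Longleftrightarrow\quad\int_0^1\psi_1(z)^2\,dz=\infty,\tag{2.2}
$$

and every prior with a pole at zero has infinite information.

We evaluate the posterior under the following assumptions.

**(A1)** The sequence $x_1,x_2,\dots$ is bounded. Its empirical distributions converge weakly to the law of a vector $X$, and $Q=EXX^{\mathsf T}$ is nonsingular.

**(A2)** The data are $y_{ij}=x_i^{\mathsf T}\beta_0+u_i+\epsilon_{ij}$, with all terms independent, $\epsilon_{ij}\sim N(0,\sigma^2)$ and $u_i\sim f$. The density $f$ is a mixture of centred normals whose variances lie in a compact subset of $(0,\infty)$.

**(A3)** $m\to\infty$, $n\to\infty$ and $n\le m^K$ for some fixed $K$.

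Assumption (A2) includes the classical mixed model. It also includes the case that motivates GL priors, in which most countries have small effects and a few have large ones.

Let $\mathcal L(\phi)=\int f\log h_\phi$. When $\mathcal L$ has a unique maximizer $\phi_*$, define

$$
H=-\int\psi_{\phi_*}f'>0,\qquad J=\int\psi_{\phi_*}^2f .
$$

The maximizer is unique whenever $\log\omega$ has a log-concave density. Indeed, if $U\sim h$, the density of $\log|U|$ is then a convolution of log-concave densities. Its logarithm is concave, analytic and not affine, so $\mathcal L$ is strictly concave in $\log\phi$.

### 2.2. The posterior distribution of the fixed effects

**Theorem 2.1.** *Assume (A1)–(A3), and fix $c\in\mathbb R^p\setminus\{0\}$.*

*(i) Suppose $I(h)=\infty$. For every $M>0$,*

$$
\max\Big\{\Pi\Big(c^{\mathsf T}(\beta-\beta_0)>\tfrac M{\sqrt m}\Big),\ \Pi\Big(c^{\mathsf T}(\beta-\beta_0)<-\tfrac M{\sqrt m}\Big)\Big\}\to1
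$$

*in probability, and $\sqrt m\,|c^{\mathsf T}(\hat\beta-\beta_0)|\to\infty$ in probability. In particular, the equal-tailed credible interval for $c^{\mathsf T}\beta$ of any fixed level has coverage tending to zero.*

*(ii) Suppose $I(h)<\infty$. Then $\int|\beta-\beta_0|\,d\Pi=O_P(m^{-1/2})$. If $\phi_*$ is unique, the posterior of $\sqrt m(\beta-\beta_0)$ is within $o_P(1)$ in total variation of $N(\Delta_m,(HQ)^{-1})$, where $\Delta_m\Rightarrow N(0,JH^{-2}Q^{-1})$. The equal-tailed interval of level $1-\alpha$ then has limiting coverage*

$$
2\Phi\big(z_{\alpha/2}\sqrt{H/J}\big)-1.\tag{2.3}
$$

*(iii) For every local prior, $\int|\beta-\beta_0|\,d\Pi\le2m^{-1/3}\log^2m$ with probability tending to one.*

*Proof.* See Sections 5.1–5.3. ∎

Under part (i) the posterior is consistent, yet it becomes certain that $c^{\mathsf T}\beta$ lies on one side of its true value. The reason is that a residual near zero has a very large influence on the likelihood. Changing the signs of a few such residuals barely changes the distribution of the data, but it multiplies the posterior by an arbitrarily steep exponential.

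The number of years may grow arbitrarily slowly. A diagonal argument therefore shows that, when $I(h)=\infty$, the coverage satisfies $\lim_{n\to\infty}\limsup_{m\to\infty}(\text{coverage})=0$. The theorem also holds for the Fay–Herriot model with known sampling variance $\sigma^2/n$. For that model, drop $\tau$ and put $B=\sigma^2$ and $k_\tau=1$ in (5.1).

## 3. Results: applying the criterion to specific priors

For the Beta-Prime prior $\pi_\omega(\omega)\propto\omega^{b-1}(1+\omega)^{-a-b}$, the density of $1/\omega$ is of order $v^{a-1}$ as $v\to0$. Thus $h$ has a pole if $a\le1/2$. If $1/2<a<3/2$, then $h$ is bounded and $|h'(z)|\asymp|z|^{2a-2}$ near zero. For larger $a$, $h'$ is bounded. Hence $I(h)<\infty$ **exactly when $a>3/4$**, and a bounded prior density is not enough.

Suppose now that $f=N_{s^2}$. The equation $\mathcal L'(\phi_*)=0$ reads $\int z\psi_{\phi_*}f=1$, so $H=1/s^2$ for every prior. By Cauchy–Schwarz, $J>1/s^2$ unless $h$ is normal. So even with finite information, the posterior reports the variance of least squares while its centre is more variable. For the Laplace prior $H/J=2/\pi$. Table 1 collects these facts.

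| Name | $\pi_\omega(x)\propto$ | $I(h)$ | Parametric rate | Limiting coverage |
|---|---|---|---|---|
| Horseshoe | $x^{-1/2}(1+x)^{-1}$ | infinite | no | $0$ |
| Beta-Prime, $a\le3/4$ | $x^{b-1}(1+x)^{-a-b}$ | infinite | no | $0$ |
| Beta-Prime, $a>3/4$ | $x^{b-1}(1+x)^{-a-b}$ | finite | yes | in $(0,0.95)$ |
| Laplace | $x^{-2}e^{-1/x}$ | finite | yes | $0.882$ |
| Student-t, fixed $\nu$ | $x^{\nu/2-1}e^{-\nu x/2}$ | finite | yes | in $(0,0.95)$ |

*Table 1. Limiting coverage of 95% intervals for a fixed effect when the true random effects are normal.*

For the Horseshoe the size of the failure can be found exactly. Let $W$ be the continuous centred Gaussian field on $\mathbb R^p$ with $W(0)=0$ and

$$
E\{W(t)-W(t')\}^2=E|X^{\mathsf T}(t-t')|.
$$

**Theorem 3.1.** *Assume (A1)–(A3) and $n\ge m^{1/K}$, and let $\pi_\omega$ be the Horseshoe prior. Put $n_*=m^{2/3}\log^{4/3}m$.*

*(i) If $n/n_*\to0$, then with $d_m=n^{1/4}/(\sqrt m\log n)$,*

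$$
\frac{\hat\beta-\beta_0}{d_m}\Rightarrow N\Big(0,\ \frac{2\pi^{3/2}f(0)}{\sigma H^2}\,Q^{-1}\Big).
$$

*(ii) If $n/n_*\to\infty$, then with $d_m=(m\log^2m)^{-1/3}$,*

$$
\frac{\hat\beta-\beta_0}{d_m}\Rightarrow\operatorname*{argmax}_t\Big\{3\pi\sqrt{f(0)}\,W(t)-\frac H2\,t^{\mathsf T}Qt\Big\}.
$$

*In both cases $\int|\beta-\hat\beta|\,d\Pi=o_P(d_m)$.*

*Proof.* See Section 5.4. ∎

In case (i), observing each country for more years makes the estimate of $\beta$ *less* accurate. In case (ii), the Horseshoe has, up to logarithms, the worst rate allowed by Theorem 2.1(iii). With an intercept only, the limit is $\{6\pi\sqrt{f(0)}/H\}^{2/3}$ times a variable with Chernoff's distribution.

The failure also reaches the country effects.

**Corollary 3.2.** *Assume (A1)–(A3), $I(h)=\infty$ and $n\ge m$. For each fixed $i$ with $x_i\neq0$, the equal-tailed credible interval for $u_i$ of any fixed level has coverage tending to zero.*

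*Proof.* See Section 5.5. ∎

## 4. Concluding remarks and discussion

The pole at zero is the source of the super-efficiency of the Horseshoe for effects that vanish exactly (Carvalho et al., 2010). Theorem 2.1 shows that no scale mixture of normals can have such a pole and also estimate the fixed effects at the parametric rate when the effects are merely small. This does not conflict with the sparse theory, since (A2) excludes exact zeros. Nor are heavy tails at fault: the criterion depends only on the behaviour of $h$ at zero. A Beta-Prime prior with $a=1$ and $b=1/2$ keeps the tails of the Horseshoe and restores the rate, although its intervals still have the coverage (2.3).

Our results assume a balanced design and covariates that are constant within countries. The covariates of Fúquene-Patiño and Adair (2023) vary from year to year. In such a design we expect the phenomenon to affect the intercept and any country-level coefficients, but we have not proved this, and we make no claim about their numerical estimates. The limit distribution in the window $n\asymp n_*$ is not identified here, though Theorem 2.1 applies there.

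## 5. Proof of Theorems

### 5.1. Preliminary bounds and proof of Theorem 2.1(iii)

Throughout, $C$ denotes positive constants that do not depend on $m$, $n$ or $i$, and "whp" means with probability tending to one. Put

$$
\delta=\beta-\beta_0,\qquad \eta=(\log\phi,\log\tau),\qquad e_i=\bar y_i-x_i^{\mathsf T}\beta_0 .
$$

Let $T_i$ be the sample variance in country $i$. The $e_i$ are i.i.d. with density $f_n=f*N_{\sigma^2/n}$, and they are independent of the $T_i$.

We make two truncations. Every moment of $\Lambda_i=T_i+1/T_i\ge2$ is bounded for large $n$, so $\max_i\Lambda_i\le m^{o(1)}$ whp. We replace $T_i$ by $\sigma^2$ when this bound fails, which changes the data with probability $o(1)$. In maximal inequalities we also multiply the $i$th summand by $1\{|e_i|\le\log m\}$. Since $f_n$ has Gaussian tails, this leaves the sums unchanged whp and alters their expectations by less than any power of $1/m$.

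The error variance $B=1/(\lambda\tau)$ has prior density $k_\tau(B)=\tau(1+\tau B)^{-2}$. After integrating out $u_i,\omega_i,\lambda_i$, the posterior density of $(\delta,\eta)$ is proportional to $\pi(\eta)\prod_iq_{\eta,i}(e_i-x_i^{\mathsf T}\delta)$, where

$$
q_{\eta,i}(z)=E_i[k_\tau(B)N_V(z)],\qquad V=\frac1{\phi\omega}+\frac Bn .\tag{5.1}
$$

Under $E_i$, the variables $\omega\sim\pi_\omega$ and $B\sim(n-1)T_i/\chi^2_{n-3}$ are independent. Define

$$
\rho_{\eta,i}=-\log q_{\eta,i},\qquad\psi_{\eta,i}=\rho_{\eta,i}',\qquad 
\ell_\eta(\delta)=\sum_i\{\rho_{\eta,i}(e_i)-\rho_{\eta,i}(e_i-x_i^{\mathsf T}\delta)\}.
$$

Each $\rho_{\eta,i}$ is even.

**Lemma 5.1.** *Part (a) holds for all $\eta$. Parts (b)–(d) hold uniformly for $\eta$ in a compact set.*

*(a) $q_{\eta,i}(z)\le C\Lambda_i^3\min(\tau,1/\tau)\min(1/|z|,\sqrt n)$.*

*(b) $q_{\eta,i}(z)\ge\Lambda_i^{-C}e^{-Cz^2}$.*

*(c) $0<\psi_{\eta,i}(z)/z\le\Lambda_i^Cn^{3/2}$ and $|\nabla_\eta\rho_{\eta,i}(z)|\le C(1+z\psi_{\eta,i}(z))$. For $|z|\ge1$, $|\psi_{\eta,i}(z)|+|\nabla_\eta\psi_{\eta,i}(z)|\le\Lambda_i^C|z|^3$.*

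*(d) On compact subsets of $\mathbb R\setminus\{0\}$, $|\psi_{\eta,i}|+|\psi_{\eta,i}''|+|\nabla_\eta\psi_{\eta,i}|\le\Lambda_i^C$. On these sets $q_{\eta,i}\to k_\tau(\sigma^2)h_\phi$ and $\psi_{\eta,i}\to\psi_\phi$ uniformly, as $n\to\infty$ and $T_i\to\sigma^2$.*

*Proof.* For (a), use $k_\tau(B)\le\min(\tau,1/\tau)(1+B^{-2})$ and $N_V(z)\le\min(1/|z|,\sqrt{n/B})$. For (b), restrict $\omega$ to a compact set of positive probability and $B$ to $[T_i/2,2T_i]$.

For (c), let $E_z$ be expectation under the law tilted by $k_\tau(B)N_V(z)$. Then $\psi_{\eta,i}(z)=zE_zV^{-1}$. The tilted laws have monotone likelihood ratio in $V$, so $E_zV^{-j}$ is nonincreasing in $|z|$ for $j>0$. By (b), it is at most $\Lambda_i^Cn^{j+1/2}$ at $z=0$ and at most $\Lambda_i^C$ at $z=1$. The $\eta$-derivatives of $\log V$ and of $\log(k_\tau N_V)$ are bounded by $C(1+z^2/V)$, and (c) follows.

For (d), note that when $z$ is bounded away from zero, each $z$-derivative of $N_V(z)$ is bounded and Lipschitz in $V$, and remains bounded after applying $V\partial_V$. Combine this with (b). ∎

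The same monotonicity shows that $\psi_1(z)/z$ is nonincreasing in $|z|$. Hence

$$
\psi_\phi(z)\ge(\phi/\phi_+)\,\psi_{\phi_+}(z)\qquad\text{for }z>0,\ \phi\le\phi_+ .\tag{5.2}
$$

**Lemma 5.2.** *Let $r_m=m^{-1/3}\log^2m$. There is a compact rectangle $\mathcal K$ such that the following hold with $\Theta_m=\{|\delta|\le r_m\}\times\mathcal K$.*

*(a) Fix $D$. Whp the posterior is proper, and every set $\mathcal A\subset\{|\delta|\le D/\sqrt m\}$ of volume at least $m^{-p}$ satisfies*

$$
\int_{\Theta_m^c}(1+|\delta|)\,d\Pi\le e^{-m^{1/3}}\,\Pi(\mathcal A\times\mathcal K).
$$

*(b) Uniformly on $\Theta_m$, $E\ell_\eta(\delta)=-\frac m2(H_\phi+o(1))\,\delta^{\mathsf T}Q\delta$. Here $H_\phi=-\int\psi_\phi f'$ is positive and continuous in $\phi$.*

*(c) If $\phi_*$ is unique, there are neighbourhoods $U_m$ shrinking to $\eta_*=(\log\phi_*,-\log\sigma^2)$ such that $\Pi(\eta\notin U_m)\le e^{-\sqrt m}$ whp.*

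*Proof.* **Step 1: reduction to a compact set.** Write $z_i=e_i-x_i^{\mathsf T}\delta$. Slabs form a Vapnik–Chervonenkis class and $f_n$ is bounded. So whp, for all $\delta$ and $r$,

$$
m^{-1}\#\{i:|z_i|\le r\}\le Cr+m^{-1/3}.\tag{5.3}
$$

Integrating against $dr/r$ over $[n^{-1/2},1]$ gives $\sum_i\log_+\{1/(|z_i|\vee n^{-1/2})\}\le Cm$. Also $\sum_i\log\Lambda_i\le Cm$ whp. By (A1), for each large $\delta$ at least $m/C$ indices have $|z_i|\ge|\delta|/C$. Lemma 5.1(a) therefore gives

$$
\prod_iq_{\eta,i}(z_i)\le\{C\min(\tau,1/\tau)\}^m(1+|\delta|)^{-m/C}.\tag{5.4}
$$

Now let $|\delta|\le R$. By (5.3), at least half of the $|z_i|$ lie in a compact subset of $(0,\infty)$ depending only on $R$. On that subset $N_V(z)\le C\min(V^{1/2},V^{-1/2})$, so

$$
q_{\eta,i}(z_i)\le C\Lambda_i^3\big[E\min\{(\phi\omega)^{1/2},(\phi\omega)^{-1/2}\}+n^{-1/2}\big].
$$

The expectation tends to zero as $\phi\to0$ or $\phi\to\infty$. Hence, for any $\epsilon>0$, the product in (5.4) is at most $C^m\epsilon^{m/2}$ when $\phi$ is outside a suitable compact interval and $n$ is large.

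By Lemma 5.1(b), $\mathcal N=\int_{\mathcal K}\prod_iq_{\eta,i}(e_i)\,\pi(d\eta)\ge e^{-C_0m}$ whp, with the same $C_0$ for all $\mathcal K\supset[-1,1]^2$. We can thus choose $R$, and then $\mathcal K$, so that the unnormalized posterior integral of $1+|\delta|$ outside $\{|\delta|\le R\}\times\mathcal K$ is at most $\mathcal Ne^{-m}$.

**Step 2: the mean.** Let $\mathcal R(d)=E\rho_{\eta,1}(e_1-d)=\int E\rho_{\eta,1}(z)f_n(z+d)\,dz$. Lemma 5.1 gives

$$
|\rho_{\eta,i}(z)|\le C(\log\Lambda_i+z^2+|\log|z||).\tag{5.5}
$$

So $\mathcal R$ is even and its third derivative is bounded on compact sets. By dominated convergence, $\mathcal R''(0)\to-\int f''\log h_\phi=H_\phi$ uniformly on $\mathcal K$. This proves (b).

Moreover, for $d>0$,

$$
\mathcal R'(d)=\int_0^\infty E\psi_{\eta,1}(z)\{f_n(z-d)-f_n(z+d)\}\,dz .
$$

The integrand is nonnegative. For bounded $d$ it is at least $d/C$ on a fixed interval. Thus $-Cm|\delta|^2\le E\ell_\eta(\delta)\le-m|\delta|^2/C$ for $|\delta|\le R$.

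**Step 3: the fluctuations.** The truncated summands of $\ell_\eta(\delta)$ are bounded by $C\log^2m$. Their first absolute moments are at most $C|\delta|\log m$, by Lemma 5.1(c) and the bound

$$
\int_0^1\psi_{\eta,i}=\rho_{\eta,i}(1)-\rho_{\eta,i}(0)\le C\log m .
$$

Their variances are therefore at most $C|\delta|\log^3m$. They are also Lipschitz in $(\delta,\eta)$ with constant $m^C$. Bernstein's inequality and a union bound over a net of polynomial size show that whp

$$
|\ell_\eta(\delta)-E\ell_\eta(\delta)|\le C\big(\sqrt{m|\delta|}\,\log^2m+\log^3m\big),\qquad|\delta|\le R,\ \eta\in\mathcal K .
$$

Consequently $\ell_\eta(\delta)\le-m^{1/3}(\log m)^4/C$ for $r_m<|\delta|\le R$, while $\ell_\eta(\delta)\ge-m^{0.3}$ for $|\delta|\le D/\sqrt m$. Together with Step 1, this proves (a).

For (c), the same net argument and (5.5) give

$$
m^{-1}\sum_i\log q_{\eta,i}(e_i-x_i^{\mathsf T}\delta)\to\log k_\tau(\sigma^2)+\mathcal L(\phi)
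$$

in probability, uniformly on $\Theta_m$. The limit is continuous and is maximized only at $\eta_*$, which we may take to be interior to $\mathcal K$. The complement of a fixed neighbourhood of $\eta_*$ thus has exponentially small posterior mass. Letting the neighbourhood shrink slowly gives (c). ∎

Theorem 2.1(iii) follows from Lemma 5.2(a).

### 5.2. Proof of Theorem 2.1(i)

Rescale $c$ so that $c^{\mathsf T}Q^{-1}c=1$. Put

$$
Q_m=m^{-1}\sum_ix_ix_i^{\mathsf T},\qquad v=Q_m^{-1}c,\qquad b_i=x_i^{\mathsf T}v,\qquad t=\sqrt m\,c^{\mathsf T}\delta ,
$$

and let $\nu$ be the posterior distribution of $t$. We compare the true law $P$ of the data with two families of laws.

- Under $P_s$, the true coefficient is $\beta_0+sv/(\sqrt m\,c^{\mathsf T}v)$, while $t$ and $e_i$ are still defined relative to $\beta_0$. Since the prior on $\beta$ is flat, $\nu(\cdot+s)$ under $P_s$ has the same distribution as $\nu$ under $P$.
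- Under $P^g$, the $e_i$ are independent with densities $f_n(1+b_ig/\sqrt m)$, and the $T_i$ are unchanged. Here $g$ belongs to the class $\mathcal G$ of odd continuous functions with compact support in $\mathbb R\setminus\{0\}$.

The $\chi^2$ divergences of $P^g$ from $P$, and of $P$ from $P_s$, are bounded. Hence $P^g$ is contiguous to $P$, and $P$ is contiguous to $P_s$.

Let $\psi_f=-f'/f$, and let $\|\cdot\|_f$ be the norm of $L^2(f)$. The second derivatives of $\sqrt{f_n}$ are bounded in $L^2$. Expanding the square roots of both densities to first order and summing squared Hellinger distances gives

$$
\limsup_m\|P^g-P_s\|_{TV}\le\|g-s\psi_f\|_f .\tag{5.6}
$$

The next lemma says that passing from $P$ to $P^g$ tilts the posterior exponentially.

**Lemma 5.3.** *Let $g\in\mathcal G$. Data from $P$ and from $P^g$ can be coupled so that their posteriors $\nu$ and $\nu^g$ satisfy the following. For each fixed interval $I$ with nonempty interior and each $j\in\{0,1\}$,*

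$$
\int_I|t|^jd\nu^g=(1+o_P(1))\,D_m\int_{\Theta_m}1_I(t)\,|t|^j\,e^{w_m(\eta)t}\,d\Pi .\tag{5.7}
$$

*The random factor $D_m$ does not depend on $I$ or $j$. The function $w_m$ is nonrandom, and $w_m(\eta)\to\int g\psi_\phi f$ uniformly on $\mathcal K$. For $g=0$, (5.7) holds with $D_m=1$ and $w_m=0$.*

*Proof.* Given data from $P$, change the sign of each $e_i$ independently with probability $(b_ig(e_i))_-/\sqrt m$. The new data have law $P^g$. Let $\mathcal F$ be the set of changed indices, so that $|\mathcal F|=O_P(\sqrt m)$.

By evenness, $\prod_iq_{\eta,i}(e_i)$ is unchanged. By Lemma 5.1(d), uniformly on $\Theta_m$, the function $\ell_\eta(\delta)$ increases by

$$
\sum_{i\in\mathcal F}\{\rho_{\eta,i}(e_i-x_i^{\mathsf T}\delta)-\rho_{\eta,i}(e_i+x_i^{\mathsf T}\delta)\}
=-2\sum_{i\in\mathcal F}\psi_{\eta,i}(e_i)x_i^{\mathsf T}\delta+O_P(m^{1/2+o(1)}r_m^3).
$$

Put $w_m(\eta)=E\{g(e_1)\psi_{\eta,1}(e_1)\}$. It converges as stated, by Lemma 5.1(d). Since $|g|\psi_{\eta,i}$ is odd,

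$$
E\Big\{-2\sum_{i\in\mathcal F}\psi_{\eta,i}(e_i)x_i\Big\}=\frac{w_m(\eta)}{\sqrt m}\sum_ib_ix_i=\sqrt m\,w_m(\eta)\,c .
$$

The summands, and their Lipschitz constants in $\eta$, are bounded by $m^{o(1)}$. Each is nonzero with probability $O(m^{-1/2})$. By Bernstein's inequality on a net, the sum is within $O_P(m^{1/4+o(1)})$ of its mean, uniformly on $\mathcal K$.

Both $m^{1/4+o(1)}r_m$ and $m^{1/2+o(1)}r_m^3$ tend to zero. So $\ell_\eta(\delta)$ increases by $w_m(\eta)t+o_P(1)$, uniformly on $\Theta_m$.

Finally, by Lemma 5.2(a), the part of $\int_I|t|^jd\nu$ that comes from $\Theta_m^c$ is negligible relative to the whole. By contiguity the same is true for $\nu^g$. ∎

**Step 1: separated intervals have incomparable masses.** Let $I_-\subset(-\infty,-\gamma]$ and $I_+\subset[\gamma,\infty)$ be intervals with nonempty interior, where $\gamma>0$. For $j\in\{0,1\}$, put

$$
F=\log\frac{\int_{I_+}|t|^jd\nu}{\int_{I_-}|t|^jd\nu}.
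$$

We claim that $|F|\to\infty$ in probability.

Fix $D,\epsilon>0$, and let $\phi_+$ be the largest value of $\phi$ on $\mathcal K$. By (2.2), $\psi_{\phi_+}$ is not square integrable near zero. Hence there are functions $g\in\mathcal G$, nonnegative on $(0,\infty)$, with $\|g\|_f\le\epsilon$ and $\int g\psi_{\phi_+}f$ as large as we please. By (5.2), we can choose $g$ so that $w_m\ge(D+1)/\gamma$ on $\mathcal K$ for large $m$.

Lemma 5.3 then shows that the value of $F$ for the coupled data is at least $F+2D+2-o_P(1)$. Using (5.6) with $s=0$,

$$
P(F\le D)\le P^g(F\le D)+\epsilon+o(1)\le P(F<-D)+\epsilon+o(1).
$$

Thus $\limsup P(|F|\le D)\le\epsilon$, which proves the claim.

For $j=0$ the claim extends to any two intervals at a positive distance from each other. Indeed, it holds under $P_s$ with $s$ the midpoint of the gap, and $P$ is contiguous to $P_s$.

**Step 2: bounded intervals have vanishing mass.** Fix $M>0$ and put $\nu_k=\nu([3kM-M,\,3kM+M])$. By Step 1,

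$$
|\log(\nu_j/\nu_k)|\to\infty\quad\text{in probability, for }j\ne k.\tag{5.8}
$$

Fix an integer $N$. Let $\mathcal E$ be the event that $\nu_0$ is the strict maximum of $\{\nu_j:|j|\le2N\}$. For $|k|\le N$, let $\mathcal E_k$ be the event that $\nu_k$ is the strict maximum of $\{\nu_j:|j|\le N\}$. With $s=3kM$, the shift property gives $P(\mathcal E)\le P_s(\mathcal E_k)$.

The class $\mathcal G$ is dense among odd functions in $L^2(f)$, so we may choose $g\in\mathcal G$ with $\|g-s\psi_f\|_f\le\epsilon$. For this fixed $g$, the exponent $w_m(\eta)t$ is bounded on bounded intervals. By Lemma 5.3, the coupling changes each $\log(\nu_j/\nu_k)$ by $O_P(1)$. By (5.8), it preserves the order of the $\nu_j$ whp. Therefore

$$
P(\mathcal E)\le P^g(\mathcal E_k)+\epsilon+o(1)=P(\mathcal E_k)+\epsilon+o(1).
$$

The events $\mathcal E_k$ are disjoint and $\epsilon$ is arbitrary, so $\limsup P(\mathcal E)\le1/(2N+1)$.

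Outside $\mathcal E$, some $\nu_j$ with $0<|j|\le2N$ is at least $\nu_0$, and then (5.8) forces $\nu_0=o_P(1)$. Letting $N\to\infty$ gives $\nu([-M,M])\to0$ in probability.

**Step 3: conclusion.** Apply Step 1 with $j=0$ to the half-lines $t>M$ and $t<-M$. Together with Step 2, it shows that one of them carries mass $1-o_P(1)$. This is the first assertion, and it implies the assertion on coverage.

For the mean, let $S_\pm=\int_{\pm t>M}|t|\,d\nu$. The larger of these is at least $M(1-o_P(1))$. By Step 1 with $j=1$, the smaller is negligible in comparison. Hence

$$
\Big|\int t\,d\nu\Big|\ge|S_+-S_-|-M\nu([-M,M])\ge M(1-o_P(1)).
$$

Since $M$ is arbitrary, the proof is complete. ∎

### 5.3. Proof of Theorem 2.1(ii)

We first prove a maximal inequality that is also used for the Horseshoe. Suppose that $\Psi_i(|z|)\ge|\psi_{\eta,i}(z)|+|\nabla_\eta\psi_{\eta,i}(z)|$ for all $\eta\in\mathcal K$, where $\Psi_i$ may depend on $T_i$. Put $\bar\rho_i(z)=\int_0^{|z|}\Psi_i$. By evenness, the increments of $\bar\rho_i$ dominate those of $\rho_{\eta,i}$ and of $\nabla_\eta\rho_{\eta,i}$.

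**Lemma 5.4.** *Let $\mathcal I=\mathcal I_m$ be a nonincreasing function with $r\mathcal I(r)$ nondecreasing. Let $b=b_m>0$ and $\kappa=\kappa_m\in(0,1]$. Suppose that for all $a,a'=O(r_m)$, with $r=|a-a'|$,*

$$
E\{\bar\rho_i(e_i-a)-\bar\rho_i(e_i-a')\}^2\le Cr^2\mathcal I(r),\tag{5.9}
$$

$$
|\bar\rho_i(e_i-a)-\bar\rho_i(e_i-a')|\le b\,(r/r_m)^\kappa\quad\text{when }|e_i|\le\log m.\tag{5.10}
$$

*Let $d_m=o(r_m)$ and $a_m=md_m^2$ satisfy $a_m\asymp\mathcal I(d_m)$, $a_m\ge1$ and $b/\kappa^2=o(a_m)$. Then the process $Z_m(t,\eta)=\ell_\eta(d_mt)/a_m$, $t\in\mathbb R^p$, $\eta\in\mathcal K$, is asymptotically equicontinuous on compact sets, and*

$$
Z_m(t,\eta)\le O_P(1)-|t|^2/C\quad\text{uniformly for }(d_mt,\eta)\in\Theta_m .\tag{5.11}
$$

*Proof.* Fix $r\le2r_m$. Let $G(\theta)$ be the centred version of $\ell_\eta(rt)$, indexed by $\theta=(t,\eta)$ with $|t|\le1$ and $\eta\in\mathcal K$. If $|\theta-\theta'|\le\gamma$, the increment $G(\theta)-G(\theta')$ is a sum of independent terms bounded by $Cb\gamma^\kappa$. Its variance is at most $C\gamma mr^2\mathcal I(r)$.

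We use the maximal form of Bernstein's inequality (van der Vaart and Wellner, 1996, Lemma 2.2.10). It says that the expected maximum modulus of $N$ centred sums, each with variance at most $s^2$ and independent terms bounded by $b'$, is at most $C\{s\sqrt{\log(1+N)}+b'\log(1+N)\}$.

Chain along nets of mesh $2^{-j}$, whose logarithmic size is $O(j)$. The links at level $j$ contribute at most $C\{r\sqrt{m\mathcal I(r)\,j2^{-j}}+bj2^{-j\kappa}\}$. Summing over $j$,

$$
E\sup_{|\theta-\theta'|\le\gamma}|G(\theta)-G(\theta')|\le C\{\gamma^{1/3}r\sqrt{m\mathcal I(r)}+b/\kappa^2\}.
$$

Take $r=Rd_m$ with $R\ge1$. The right side is at most $Ca_m(\gamma^{1/3}R+o(1))$. With Lemma 5.2(b), this gives equicontinuity.

Since $G$ vanishes at $t=0$, we also get $E\sup_{|t|\le R,\,\eta\in\mathcal K}|Z_m-EZ_m|\le CR$. On the shell $2^{j-1}<|t|\le2^j$, the mean is at most $-4^j/C$. By Markov's inequality, the fluctuation exceeds half of this in absolute value with probability at most $C2^{-j}$. Summing over $j$ proves (5.11). ∎

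Now suppose $I(h)<\infty$. Then $h$ is bounded and $h'\in L^2$. The density $\bar h_i=E_iN_{1/\omega+B/n}$ is the convolution of $h$ with a probability distribution. Hence $\|\bar h_i'\|_2\le\|h'\|_2$, and the functions $\bar h_i'^2$ are uniformly integrable near zero.

On $\mathcal K$, the variance $V$ is within a constant factor of $1/\omega+B/n$. Differentiating (5.1), we find

$$
|q_{\eta,i}|+|\nabla_\eta q_{\eta,i}|\le C,\qquad
|q_{\eta,i}'(z)|+|\nabla_\eta q_{\eta,i}'(z)|\le C|z|E_i[V^{-3/2}e^{-z^2/4V}]\le C|\bar h_i'(z/C)| .
$$

By Lemma 5.1(b) and (c), we may take $\Psi_i(z)=\Lambda_i^C|\bar h_i'(z/C)|$ for $z\le1$ and $\Psi_i(z)=\Lambda_i^Cz^3$ for $z>1$. By Cauchy–Schwarz, (5.9) and (5.10) hold with $\mathcal I=1$, $\kappa=1/2$ and $b=m^{o(1)}r_m^{1/2}$.

Lemma 5.4 thus applies with $d_m=m^{-1/2}$ and $a_m=1$. We have the upper bound (5.11), and $Z_m\ge-O_P(1)$ on $\{|t|\le1\}\times\mathcal K$. So the conditional posterior mean of $|t|$ given $\eta$ is $O_P(1)$, uniformly on $\mathcal K$. With Lemma 5.2(a), this proves the first assertion.

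Suppose further that $\phi_*$ is unique. Lemma 5.1(c)–(d) and the uniform integrability near zero give

$$
E\{\psi_{\eta_*,1}(e_1-a)-\psi_{\phi_*}(e_1)\}^2\to0\qquad\text{as }a\to0,\ m\to\infty .
$$

A variance calculation and Lemma 5.2(b) then yield, for each $t$,

$$
Z_m(t,\eta_*)=t^{\mathsf T}\zeta_m-\tfrac H2t^{\mathsf T}Qt+o_P(1),\qquad\zeta_m=m^{-1/2}\sum_ix_i\psi_{\phi_*}(e_i)\Rightarrow N(0,JQ).
$$

By equicontinuity, the same expansion holds for $Z_m(t,\eta)$, uniformly for bounded $t$ and $\eta\in U_m$. The tails are controlled by (5.11) and Lemma 5.2. The normal approximation follows with $\Delta_m=(HQ)^{-1}\zeta_m$, and it implies (2.3). ∎

### 5.4. Proof of Theorem 3.1

Since $n\ge m^{1/K}$, we may assume that $\max_i|T_i-\sigma^2|=o(1)$. Write $A=1/(\phi\omega)$ and $w=B/n$. For the Horseshoe,

$$
q_{\eta,i}(z)=c_\phi\,E_i\Big[k_\tau(B)\int_0^\infty\frac{e^{-z^2/\{2(A+w)\}}}{A^{1/2}(A+w)^{1/2}(1+\phi A)}\,dA\Big],\qquad c_\phi=\frac{\sqrt\phi}{\pi\sqrt{2\pi}} .\tag{5.12}
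$$

Define

$$
\chi_w(z)=\frac z2\int_0^\infty\frac{e^{-z^2/\{2(A+w)\}}}{A^{1/2}(A+w)^{3/2}}\,dA .
$$

Then $\chi_0(z)=1/z$. For $w>0$, the substitution $s^2=A/(A+w)$ gives

$$
\chi_w(z)=\frac zw\int_0^1e^{-z^2(1-s^2)/2w}\,ds .
$$

Hence $|\chi_w(z)|\le C\min(1/|z|,w^{-1/2})$. This is a rescaled Dawson integral, equal to $\pi$ times the Hilbert transform of $N_w$. The Hilbert transform is an isometry of $L^2$. Applying this to $N_w$ and to the indicator of an interval gives

$$
\int\chi_w^2=\frac{\pi^{3/2}}{2\sqrt w},\qquad\int\{\log|z-a|-\log|z-a'|\}^2dz=\pi^2|a-a'| .\tag{5.13}
$$

**Step 1: an envelope.** Let $0<z\le1$ and $\tilde z=z\vee n^{-1/2}$. From (5.12), $|q_{\eta,i}'(z)|\le CE_i\chi_w(z)\le C/\tilde z$. Restricting the integral to $\tilde z^2\le A\le2$ gives $q_{\eta,i}(z)\ge\log(2/\tilde z)/C$.

The weights $c_\phi k_\tau(B)/(1+\phi A)$ have bounded logarithmic derivatives in $\eta$, so $|\nabla_\eta\psi_{\eta,i}|\le C|\psi_{\eta,i}|$. We may therefore take

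$$
\Psi(z)=\frac C{\tilde z\log(2/\tilde z)}\quad(z\le1),\qquad\Psi(z)=Cz^3\quad(z>1).
$$

Let $n^{-1/2}\le\xi\le m^{-1/C}$ and $L=\log(1/\xi)$, so that $L\asymp\log m$. Treating $z\le\xi^{-1/2}$ and $z>\xi^{-1/2}$ separately, we obtain

$$
\xi L\,\Psi(\xi z)\le C\min\{\xi\sqrt n,\ z^{-1}+z^{-3/4}\},\qquad0<z\le1/\xi .\tag{5.14}
$$

We check (5.9) with $\mathcal I(r)=1/\{(r\vee n^{-1/2})\log^2m\}$. The region $|e_i|>1/2$ contributes $O(r^2)$. On the remaining region there are two cases.

- If $r\le n^{-1/2}$, use Cauchy–Schwarz and (5.14) with $\xi=n^{-1/2}$.
- If $r>n^{-1/2}$, use (5.14) with $\xi=r$. After rescaling, the increment of $L\bar\rho$ is dominated by the increments of $\log|z|$ and of $|z|^{1/4}$ over a unit shift. Both are square integrable.

The increment in (5.10) is at most $C\min(\log m,\,m^Kr/r_m)$. So (5.10) holds with $b=C\log m$ and $\kappa=1/\log m$.

In both cases of the theorem, $d_m=o(r_m)$ and $a_m=md_m^2\asymp\mathcal I(d_m)$, and $a_m$ exceeds a positive power of $m$. Lemma 5.4 therefore applies.

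**Step 2: the limit process.** Take $\xi=n^{-1/2}$ in case (i) and $\xi=d_m$ in case (ii). Put $w_0=\lim\sigma^2/(n\xi^2)$, which is $\sigma^2$ in case (i) and $0$ in case (ii). Let $z$ range over a compact subset of $\mathbb R\setminus\{0\}$.

Split the integral (5.12), evaluated at $\xi z$, at $A=\xi^2$. The lower part is $O(1)$ and the upper part is $2L+O(1+B)$. Hence

$$
q_{\eta,i}(\xi z)=(2+o(1))\,c_\phi k_\tau(\sigma^2)L .
$$

In the derivative, substitute $A=\xi^2A'$ and use dominated convergence. This gives $-\xi q_{\eta,i}'(\xi z)\to2c_\phi k_\tau(\sigma^2)\chi_{w_0}(z)$. Therefore

$$
\xi L\,\psi_{\eta,i}(\xi z)\to\chi_{w_0}(z)\tag{5.15}
$$

uniformly on such compact sets.

Let $\mathcal V(a,a')$ be the variance of $\rho_{\eta_*,i}(e_i-d_ma)-\rho_{\eta_*,i}(e_i-d_ma')$. The square of the mean is $O(d_m^4)$, which is negligible. Substitute $e_i=\xi z$, and use (5.15), the domination (5.14) and the identities (5.13).

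In case (i), $d_m/\xi\to0$ and $L=\frac12\log n$, so

$$
\frac{m\mathcal V(a,a')}{a_m^2}\to4f(0)(a-a')^2\int\chi_{\sigma^2}^2=\frac{2\pi^{3/2}f(0)}\sigma(a-a')^2 .
$$

In case (ii), $L\sim\frac13\log m$ and $a_m^2=md_m/\log^2m$, so

$$
\frac{m\mathcal V(a,a')}{a_m^2}\to9\pi^2f(0)\,|a-a'| .
$$

By (5.9), both limits are uniform for bounded $a,a'$.

The truncated summands of $Z_m$ are $O(\log m/a_m)=o(1)$, so the Lindeberg condition holds. With (A1), Lemma 5.2(b) and equicontinuity, we conclude that $Z_m(\cdot,\eta_*)\Rightarrow Z$ locally uniformly, where

$$
Z(t)=\begin{cases}t^{\mathsf T}\zeta-\frac H2t^{\mathsf T}Qt,\quad\zeta\sim N\big(0,\,2\pi^{3/2}f(0)\sigma^{-1}Q\big),&\text{in case (i)},\\[4pt]3\pi\sqrt{f(0)}\,W(t)-\frac H2t^{\mathsf T}Qt,&\text{in case (ii)}.\end{cases}
$$

Replacing $\eta_*$ by $\eta\in U_m$ changes $Z_m$ by $o_P(1)$, uniformly for bounded $t$.

**Step 3: the posterior.** The bound (5.11) passes to the limit, so $Z$ attains its maximum. A Gaussian process with continuous paths on a $\sigma$-compact metric space, whose increments all have positive variance, almost surely does not attain its supremum at two points (Kim and Pollard, 1990, Lemma 2.6). So the maximizer $\hat t$ of $Z$ is unique.

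Pass to an almost sure representation of the convergence in Step 2, jointly with the tight constant in (5.11) along subsequences. Given $\eta\in U_m$, the posterior density of $t=\delta/d_m$ on $\Theta_m$ is proportional to $\exp\{a_mZ_m(t,\eta)\}$.

For each $\gamma>0$ there is a $\gamma'>0$ such that, for large $m$ and all $\eta\in U_m$,

- $Z_m(t,\eta)\le Z(\hat t)-2\gamma'$ whenever $|t-\hat t|>\gamma$;
- $Z_m(t,\eta)\ge Z(\hat t)-\gamma'$ on a fixed small ball around $\hat t$.

Since $a_m\to\infty$, these bounds, (5.11) and Lemma 5.2 give $\int|t-\hat t|\,d\Pi\to0$. All assertions of the theorem follow. ∎

### 5.5. Proof of Corollary 3.2

Mark the true values of $u_i$ and $\bar\epsilon_i$ by a superscript $0$. Then

$$
u_i-u_i^0=-x_i^{\mathsf T}\delta-\bar\epsilon_i+\bar\epsilon_i^0,\qquad\bar\epsilon_i^0=O_P(n^{-1/2}).
$$

Put $z=e_i-x_i^{\mathsf T}\delta$ and $w=B/n$. Given $\delta$, $\eta$ and the local scales, the posterior of $\bar\epsilon_i$ is normal with mean $zw/V$ and variance at most $w$. Its second moment given $(\delta,\eta)$ is thus at most

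$$
\frac{E_i[k_\tau(B)N_V(z)(w+w^2z^2/V^2)]}{q_{\eta,i}(z)} .
$$

With probability arbitrarily close to one, $|z|$ stays in a fixed compact subset of $(0,\infty)$ throughout $\Theta_m$. By Lemma 5.1(b), the display is then $O_P(1/n)$, uniformly on $\Theta_m$.

Since $n\ge m$, the variable $\sqrt m(\bar\epsilon_i^0-\bar\epsilon_i)$ is tight under the posterior. Theorem 2.1(i) with $c=x_i$ now gives $\max\{\Pi(u_i>u_i^0),\Pi(u_i<u_i^0)\}\to1$ in probability. Hence the equal-tailed interval misses $u_i^0$ whp. ∎
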